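# Progress Measures of Cofair CoBüchi Games under Monotone Updates in $n^3/2^{\Omega(\sqrt{\log n})}$ Total Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sağlam, Nazeri, Abate, Soudjani and Schmuck keep the winning region of a learned game abstraction up to date by lifting a progress measure for cofair coBüchi games. On dense games with $n$ vertices, lifting takes total time $O(n^3)$. This has also been the bound for ordinary Büchi games since the work of Chatterjee and Henzinger.

We maintain the same measure, exactly and deterministically, in total time $n^3/2^{\Omega(\sqrt{\log n})}$ under any online sequence of monotone updates. This bound also holds for the winning region of cofair parity games with a fixed number of priorities. The saving is not polynomial. We show that, for randomized algorithms, the measure can be maintained in truly subcubic time if and only if online Boolean matrix-vector multiplication can be solved in truly subcubic time.

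For Büchi abstractions with states $S$ and inputs $\mathcal U$, the bound on the total game-solving time drops from $O(|\mathcal U||S|^4)$ to $|\mathcal U||S|^3/2^{\Omega(\sqrt{\log |S|})}$. It drops to $\tilde O(|\mathcal U||S|^2)$ for box approximations on a grid of fixed dimension. Both bounds include maintaining a control policy.

## 1 Introduction

**Motivation.** A controller for an unknown stochastic system can be obtained from a finite game built from samples. New samples change the game, so its solution has to be revised many times. Sağlam et al. (2025) showed that these changes only help the controller. Their main theorem gives a *progress measure* (PM) for the dual game, which can be lifted from its previous value after each change.

**Challenges.** Lifting may inspect every edge once for every value of the measure. Fast matrix multiplication does not apply directly, because updates arrive one at a time and each lift depends on the previous ones. Fast online matrix-vector algorithms do not apply directly either. They process about $n$ whole vectors, whereas lifting makes about $n^2$ single-coordinate changes and needs an answer after each.

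**Contribution.** We compute the measure of Sağlam et al. after every monotone update without paying the full product of edges and range. To our knowledge, this is the first superpolylogarithmic improvement of the cubic bound on dense graphs, even without fair edges. We also characterize when the exponent 3 can be lowered, and we obtain polynomial improvements for learned abstractions.

## 2 Overview

**Running Example.** A vehicle has one input and three abstract states: a start $a$, an absorbing goal and an absorbing crash state. The data show that from $a$ the goal is reached with positive probability, but do not yet exclude staying or crashing. The measure is $0$ at the crash state, $1$ at $a$ and $\top$ at the goal, where $\top$ means that the controller wins.

Once a sample excludes the crash, the value of $a$ climbs to $\top$. Each step of the climb asks for the least value among the possible successors of $a$. These repeated minima are what we speed up.

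**Problem Statement.** A *cofair game* is played on a graph $(V,E)$ without dead ends, where $V=V_0\uplus V_1$. Some edges $E^f$ leaving $V_0$ are *fair*, and $V^f$ is the set of their sources. A play is fair if it takes every fair edge infinitely often whenever it visits the source of that edge infinitely often.

Player 0 wins the fair plays that satisfy her objective. A *coBüchi* objective asks that a set $B$ be visited finitely often. A *parity* objective asks that the largest priority seen infinitely often be even.

A *monotone update* does one of the following:

- it deletes a non-fair edge leaving $V_0$, without creating a dead end;
- it declares an existing edge leaving $V_0$ fair;
- it inserts an edge leaving $V_1$.

Updates arrive online, and the solution must be stored explicitly after each one. We measure the total time, including initialization.

**Existing Approaches.** For coBüchi objectives, Sağlam et al. (2025, Thm. 5) use the inequalities

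$$
\rho(v)\ \ge\ [v\in B]+\begin{cases}
\min\{\max_{E^f(v)}\rho,\ \min_{E(v)}\rho+1\} & v\in V^f\setminus B,\\
\min_{E(v)}\rho & \text{other } v\in V_0,\\
\max_{E(v)}\rho & v\in V_1.
\end{cases}\tag{1}
$$

Values lie in $[0,|B|+|V^f|]\cup\{\top\}$, and sums above the range equal $\top$. They prove that the least solution $\rho^*$ differs from $\top$ exactly on the winning region of Player 0. Their algorithm resumes lifting after each update, following Chatterjee and Henzinger (2014).

**Limitation.** Sağlam et al. do not state a total running time. The usual analysis multiplies the number of edges by the range. It gives $O(n^3)$ for dense games, and $O(|\mathcal U||S|^4)$ for their abstract games, which can have $\Theta(|\mathcal U||S|^3)$ edges.

**Contribution.** We proceed in three steps.

① We express each constraint through one minimum over a shrinking set and one maximum over a growing set (Sec. 3). We then reduce the maxima to minima (Sec. 4).

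② We maintain the minima with a deterministic saving of $2^{\Omega(\sqrt{\log n})}$, which gives our main result, Thm. 3. We also reduce them to online matrix-vector multiplication (Sec. 5).

③ We apply these results to learned abstractions and maintain the policy as well (Sec. 6).

Full proofs are in the appendix.

## 3 Compacting the Progress Measure

**Lifting Systems.** Let $r,L\ge n$. An *$(n,r,L)$-system* has variables $x_1,\dots,x_n\in[0,L]$ and $r$ constraints

$$
x_{v(i)}\ge\varphi_i(\mathrm{lo}_i,\mathrm{hi}_i),\qquad
\mathrm{lo}_i=\min_{j\in A_i}x_j,\qquad
\mathrm{hi}_i=\max_{j\in C_i}x_j .
$$

Here $A_i\neq\emptyset$ and $\max\emptyset=0$. Each $\varphi_i:[0,L]^2\to[0,L]$ is monotone and computable in constant time. The value $L$ represents $\top$. A least solution exists by the Knaster–Tarski theorem.

A *tightening* deletes an element from some $A_i$, leaving it nonempty, or inserts an element into some $C_i$.

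**Abstract Games.** An *abstraction* gives sets $\underline F(s,u)\subseteq\overline F(s,u)\subseteq S$, with $\overline F(s,u)\ne\emptyset$, for all $s\in S$ and $u\in\mathcal U$. A *refinement* takes an element of $\overline F(s,u)\setminus\underline F(s,u)$ and either removes it from $\overline F(s,u)$ or adds it to $\underline F(s,u)$.

We use the dual of the game of Majumdar et al. (2024), as Sağlam et al. do. The controller is Player 1 and moves from $s$ to a vertex $s^u$. The environment is Player 0 and moves on to a vertex representing one of the sets

$$\underline F(s,u)\cup\{w\},\qquad w\in\overline F(s,u).$$

That vertex has a fair edge to each member of its set. The objective of Player 0 is the complement of the specification. In particular, a Büchi specification $B\subseteq S$ gives a cofair coBüchi game.

**Theorem 1.**

(a) *For a cofair coBüchi game with $n$ vertices, $\rho^*$ is the least solution of an $(n,n,n+1)$-system in which monotone updates are tightenings.*

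(b) *For an abstraction with a Büchi specification, $\rho^*|_S$ is the least solution of the $(|S|,|S||\mathcal U|,2|S|+1)$-system*

$$
x_s\ \ge\ [s\in B]+\min\{\max(\mathrm{lo}_{s,u},\mathrm{hi}_{s,u}),\ \mathrm{lo}_{s,u}+1\}.\tag{2}
$$

*Here $A_{s,u}=\overline F(s,u)$, $C_{s,u}=\underline F(s,u)$, and right-hand sides are capped at $2|S|+1$. Refinements are tightenings.*

**Parity Objectives.** Sağlam et al. remark that known gadgets extend their method to parity objectives. We need a version that still uses only two aggregates per constraint and has a nearly linear range, independent of $|\mathcal U|$.

**Theorem 2.** *Fix the number of priorities. A cofair parity game with $n$ vertices has an $(n,n,L)$-system, and an abstraction with $n$ states and a parity specification has an $(n,n|\mathcal U|,L)$-system, with $L=\tilde O(n)$ and the following properties. The least solution is below $L$ exactly where Player 0 wins. Monotone updates, respectively refinements, are tightenings.*

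## 4 Exploiting Monotonicity

A *minimum tracker* stores $n$ variables in $[0,L]$, initially zero, and $n$ nonempty sets $A_i\subseteq[n]$. It receives unit increments of variables and deletions from sets. After each operation it reports the minima $\mathrm{lo}_i$ that changed. It has *saving* $G$, where $1\le G\le n$, if its total time is $O(n^2L/G)$ for $L\ge n$. Ordinary lifting corresponds to $G=1$.

**Lemma 1.** *Consider an $(n,r,L)$-system under tightenings.*

(a) *Its least solution can be maintained in time $O(rL)$, plus the time needed to maintain all $\mathrm{lo}_i$ and $\mathrm{hi}_i$ under the tightenings and at most $nL$ unit increments.*

(b) *Given a minimum tracker with saving $G$, the total time is $O(rnL/\sqrt G)$.*

Part (b) handles maxima by transposition. When $x_j$ rises, we must find the sets $C_i\ni j$ whose recorded maximum is too small. This is a question about the minimum of the recorded maxima.

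## 5 Faster Incremental Game Solving

**Finding a Minimum.** We view the sets $A_i$ as the rows of a Boolean matrix. Following Larsen and Williams (2017), we remember all-zero rectangles found during expensive searches and skip them later.

Our keys change between queries to single rows. We therefore *count* the entries not yet covered by rectangles, using the method of Chan and Williams (2016). Unlike Boolean answers, counts can be corrected for the columns whose keys have changed.

**Lemma 2.** *There is a constant $\gamma>0$ such that the following holds with $g=2^{\lfloor\gamma\sqrt{\log n}\rfloor}$. For an $n\times n$ Boolean matrix $M$ with a key on each column, a deterministic data structure supports three operations:*

- *set an entry to zero;*
- *change a key;*
- *given a nonzero row $i$, return a column $j$ of least key with $M_{ij}=1$.*

*The first takes constant time. Initialization and any $Q$ operations of the other two kinds take time $\tilde O(Qn/g+g^9n^2)$.*

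**Noticing a Change.** Suppose each row watches one minimizing column. Then a single increment may cause $n$ queries although no minimum changes. We allow only about $\sqrt g$ rows to attach to any column. If a row cannot attach, all its minimizers are at capacity, so there are few enough of them to list.

**Lemma 3.** *There is a deterministic minimum tracker with saving $2^{\Omega(\sqrt{\log n})}$.*

This yields our main result.

**Theorem 3.** *Under any online sequence of monotone updates, the least PM $\rho^*$ and the winning regions of a cofair coBüchi game with $n$ vertices can be maintained deterministically in total time*

$$n^3/2^{\Omega(\sqrt{\log n})}.$$

*The same bound holds for the winning regions of cofair parity games with a fixed number of priorities.*

**Lowering the Exponent.** In *online Boolean matrix-vector multiplication* (OMv), an $n\times n$ matrix is given and $n$ vectors arrive one by one. Each Boolean product must be output before the next vector arrives (Henzinger et al. 2015). The bound of Thm. 3 has the same form as that of the OMv algorithm of Larsen and Williams. A polynomial improvement for either problem would carry over to the other.

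**Theorem 4.** *For bounded-error randomized algorithms, the following are equivalent.*

(i) *OMv can be solved in total time $O(n^{3-\varepsilon})$ for some $\varepsilon>0$.*

(ii) *The least PM of a cofair coBüchi game can be maintained under monotone updates in total time $O(n^{3-\delta})$ for some $\delta>0$.*

*If (i) holds, the parity part of Thm. 3 also has a truly subcubic randomized algorithm.*

The implication (ii)⇒(i) is a standard construction. It reads the values of the measure, so it makes no claim about algorithms that maintain only the winning region.

The work lies in (i)⇒(ii), because a Boolean OMv algorithm supplies no counts. We detect by sampling which rows may soon run out of small entries, and we give these rows pairwise disjoint sets of witnesses. A short run of updates can exhaust only a few disjoint sets.

## 6 End-to-End Running Time

**Grids.** The sets learned by Sağlam et al. (2025, Thm. 1) consist of the cells that lie in a box or meet a box. If the partition is a product grid, these sets are themselves boxes of cells. In this case a refinement may replace a box, given by its corners, in a single step.

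**Controller Synthesis.** The dual measure yields a strategy for the environment, so Sağlam et al. compute a controller separately whenever one is needed. For Büchi specifications, it suffices to choose an input for each state once, when that state becomes winning.

**Theorem 5.** *For an abstraction with a Büchi specification, $\rho^*|_S$, the controller's winning region and a winning policy can be maintained deterministically under refinements in the following total time:*

(a) *$|\mathcal U||S|^3/2^{\Omega(\sqrt{\log|S|})}$ in general;*

(b) *$O\big(|S|^2(|\mathcal U|+\log^D|S|)\big)$ if $S$ is a grid of fixed dimension $D$ and all approximations are boxes, with empty under-approximations allowed.*

*For parity specifications with a fixed number of priorities, the winning region can be maintained within the same bounds, with an extra polylogarithmic factor in (b).*

These bounds cover game solving. They exclude computing $\underline F$ and $\overline F$ from samples, a step we leave unchanged.

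## 7 Conclusion

The cofair coBüchi measure can be maintained under monotone updates in less than cubic time, and lowering the exponent is equivalent to doing so for OMv. Our results are asymptotic, and we report no experiments. The general algorithm uses fast rectangular matrix multiplication and is unlikely to be practical. The grid algorithm needs only arrays and lists. We do not improve the $O(mn)$ bound for general sparse games with $m$ edges.

## References

- Alman, J.; Vassilevska Williams, V. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
- Alon, N.; Goldreich, O.; Håstad, J.; Peralta, R. 1992. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.
- Banerjee, T.; Majumdar, R.; Mallik, K.; Schmuck, A.-K.; Soudjani, S. 2023. Fast symbolic algorithms for omega-regular games under strong transition fairness. *TheoretiCS* 2.
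- Bender, M.; Farach-Colton, M. 2000. The LCA problem revisited. *LATIN*.
- Chan, T. M.; Williams, R. 2016. Deterministic APSP, orthogonal vectors, and more. *SODA*.
- Chatterjee, K.; Henzinger, M. 2014. Efficient and dynamic algorithms for alternating Büchi games and maximal end-component decomposition. *J. ACM* 61.
- Chatterjee, K.; Jurdziński, M.; Henzinger, T. A. 2003. Simple stochastic parity games. *CSL*.
- Coppersmith, D. 1982. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11.
- Emerson, E. A.; Jutla, C. 1991. Tree automata, mu-calculus and determinacy. *FOCS*.
- Hausmann, D.; Piterman, N.; Sağlam, I.; Schmuck, A.-K. 2024. Fair ω-regular games. *FoSSaCS*.
- Henzinger, M.; Krinninger, S.; Nanongkai, D.; Saranurak, T. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*.
- Hu, B.; Polak, A. 2024. Non-Boolean OMv: one more reason to believe lower bounds for dynamic problems. arXiv:2409.15970.
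- Jurdziński, M. 2000. Small progress measures for solving parity games. *STACS*.
- Jurdziński, M.; Lazić, R. 2017. Succinct progress measures for solving parity games. *LICS*.
- Larsen, K. G.; Williams, R. 2017. Faster online matrix-vector multiplication. *SODA*.
- Liu, Y. P. 2024. On approximate fully-dynamic matching and online matrix-vector multiplication. *FOCS*.
- Majumdar, R.; Mallik, K.; Schmuck, A.-K.; Soudjani, S. 2024. Symbolic control for stochastic systems via finite parity games. *Nonlinear Analysis: Hybrid Systems* 51.
- Roditty, L.; Zwick, U. 2004. On dynamic shortest paths problems. *ESA*.
- Sağlam, I.; Nazeri, M.; Abate, A.; Soudjani, S.; Schmuck, A.-K. 2025. Incremental data-driven policy synthesis via game abstractions. arXiv:2511.11545.
- Williams, R. 2014. Faster all-pairs shortest paths via circuit complexity. *STOC*; arXiv:1312.6680.

## A Related Work

**Incremental Game Solving.** Lifting is due to Jurdziński (2000). Chatterjee and Henzinger (2014) use it to maintain Büchi games in total time $O(mn)$. They also solve a single instance in time $O(n^2)$, but a monotone sequence may contain $\Theta(n^2)$ instances. Sağlam et al. (2025) supply the cofair measure and its connection to learning.

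**Fairness and Parity.** Banerjee et al. (2023) give fixpoint formulas for fair games. Our policy extraction runs the inner iteration of their Büchi formula on the newly winning states. Thm. 2 adapts the gadgets of Chatterjee, Jurdziński and Henzinger (2003) and Hausmann et al. (2024), and uses the trees of Jurdziński and Lazić (2017). Our addition there is the compact form.

**Online Matrix Products.** The rectangle library and its link to orthogonal vectors come from Larsen and Williams (2017). Testing small tiles before scanning them is standard (Henzinger et al. 2015), and Liu (2024) relates OMv to dynamic matching. Alman and Vassilevska Williams (2026) give faster algorithms for certain *hinted* variants of OMv, whereas Thm. 4 concerns the version without hints.

Hu and Polak (2024) reduce online min-max products to Boolean OMv, and we borrow their sorting into buckets. Their reduction computes all row minima for $n$ successive vectors. Our tracker maintains them through $\Theta(n^2)$ successive changes of the vector and the matrix.

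## B Notation and Tools

We write $[n]=\{1,\dots,n\}$, and $[a,b]$ for an integer interval. The bracket $[v\in B]$ is $1$ if $v\in B$ and $0$ otherwise. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors.

We use a word RAM with $O(\log n)$-bit words. The quantities $r$, $L$ and $|\mathcal U|$ are polynomially bounded in $n$. In App. E we pad $n$ to a sufficiently large power of two.

We use four published results.

**(T1)** In a finite parity game, every vertex is won by one player. Each player has one positional strategy that wins on the whole of their winning region (Emerson and Jutla 1991).

**(T2)** For fixed $k$, one can construct in time $\tilde O(n)$ an ordered tree of height $k$ with $\tilde O(n)$ leaves into which every ordered tree of height $k$ with at most $n$ leaves embeds. All leaves have depth $k$, and embeddings preserve the root, the parent relation and the order (Jurdziński and Lazić 2017).

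**(T3)** For $z\ge1$ and $\eta>0$, one can construct deterministically, in time $\mathrm{poly}(z/\eta)$, a multiset $\Sigma\subseteq\{0,1\}^z$ such that $|\sum_{\sigma\in\Sigma}(-1)^{\langle\sigma,y\rangle}|\le\eta|\Sigma|$ for all nonzero $y\in\{0,1\}^z$ (Alon et al. 1992).

**(T4)** Over a prime field of size $N^{O(1)}$, an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix can be multiplied deterministically in time $\tilde O(N^2)$ (Coppersmith 1982; see Williams 2014).

## C Supplementary Material for Sec. 3

### Proof of Theorem 1

We first show that enlarging the range does not change the measure.

**Lemma 4.** *Consider inequalities over $\mathbb N\cup\{\infty\}$ in which every lower bound on $\rho(v)$ is built by minima and maxima from terms $\rho(w)+c$ with $c\in[0,c_v]$. The finite values of the least solution are at most $\sum_v c_v$. For every $m\ge\sum_vc_v$, this is also the least solution over $[0,m]\cup\{\top\}$, with $\top$ read as $\infty$.*

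*Proof.* Let $\rho$ be the least solution, and suppose that its largest finite value exceeds $\sum_v c_v$. Then some integer $t\ge1$, at most this value, lies in none of the intervals $(\rho(v)-c_v,\rho(v)]$ with $\rho(v)$ finite. Subtract one from every finite value that is at least $t$.

Each constraint is a positive Boolean combination of comparisons $\rho(v)\ge\rho(w)+c$. It suffices to check that true comparisons stay true. This is clear if $\rho(v)$ is unchanged or if both values decrease. In the remaining case, $\rho(w)\le t-1$ and $\rho(v)-c_v\ge t$, so $\rho(w)+c\le\rho(v)-1$. We have obtained a smaller solution, a contradiction.

For the last claim, every solution over $[0,m]\cup\{\top\}$ is a solution over $\mathbb N\cup\{\infty\}$. Conversely, the map sending values above $m$ to $\top$ commutes with minimum, maximum and adding one. It therefore sends $\rho$ to a solution, and it changes no finite value of $\rho$. ∎

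**Part (a).** Apply Lemma 4 with $c_v=[v\in B\cup V^f]$. It lets us replace the range by $[0,n]$, with $\top=n+1$.

For $v\in V_0$, take $A_v=E(v)$ and $C_v=E^f(v)$. Put $\varphi_v=\mathrm{lo}+1$ if $v\in B$, and otherwise
$$\varphi_v=\min\{\max(\mathrm{lo},\mathrm{hi}),\ \mathrm{lo}+1\}.$$
This agrees with (1), since $\max(\mathrm{lo},\mathrm{hi})$ equals $\mathrm{hi}$ if $E^f(v)\neq\emptyset$ and $\mathrm{lo}$ otherwise.

For $v\in V_1$, take $A_v=V$, $C_v=E(v)$ and $\varphi_v=\mathrm{hi}+[v\in B]$. Cap all functions at $n+1$. Each monotone update is then a tightening.

**Part (b).** Work over $\mathbb N\cup\{\infty\}$. The auxiliary vertices lie outside $B$ and form no cycle among themselves, so we may substitute their least admissible values. Omitting the arguments $(s,u)$, the value of $s^u$ is

$$
\min_{w\in\overline F}\ \min\Big\{\max_{\underline F\cup\{w\}}\rho,\ \min_{\underline F\cup\{w\}}\rho+1\Big\}
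=\min\{\max(\mathrm{lo},\mathrm{hi}),\ \mathrm{lo}+1\},
$$

where we used $\underline F\subseteq\overline F$. This gives (2). Lemma 4 with $c_s=1+[s\in B]$ bounds the finite values by $|S|+|B|\le2|S|$, which justifies the cap. ∎

### Proof of Theorem 2

**A common model.** There are $n$ states $v$, with priorities $p(v)\in[0,2k-1]$ for a fixed $k$. At $v$, Player 1 picks an *option* $i$, which has sets $C_i\subseteq A_i$. Player 0 then picks the next state in $A_i$. A play is fair if every option picked infinitely often is followed infinitely often by each member of $C_i$.

In a cofair game, a vertex $v\in V_0$ has the single option $(A_i,C_i)=(E(v),E^f(v))$. A vertex in $V_1$ has an option $(\{w\},\emptyset)$ for each successor $w$. In an abstraction, the options at $s$ are $(\overline F(s,u),\underline F(s,u))$. We return to the auxiliary vertices at the end.

**The system.** Number the leaves of the tree in (T2) as $0,\dots,L-1$ from left to right, and let $\top=L$. Write $y|_p$ for the ancestor of leaf $y$ at depth $k-\lfloor p/2\rfloor$. Let $\Delta_p(y)$ be the least leaf $y'$ with $y'|_p\ge y|_p$, where the inequality must be strict for odd $p$. If there is no such leaf, or if $y=\top$, put $\Delta_p(y)=\top$. These maps are monotone, and we tabulate them.

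For each option $i$ at $v$, impose

$$
x_v\ \ge\ \min_{0\le\ell\le k}\ \max\Big\{
\Delta_{\max(p(v),2\ell)}\big(\max(\mathrm{lo}_i,\mathrm{hi}_i)\big),\ \
\Delta_{\max(p(v),2\ell-1)}(\mathrm{lo}_i)\Big\}.\tag{3}
$$

The first term is omitted for $\ell=k$ and the second for $\ell=0$.

We use the following standard fact. In a graph with at most $n$ vertices and priorities on edges, every cycle has an even largest priority if and only if the vertices can be labelled by leaves so that $x_v\ge\Delta_p(x_w)$ on each edge $v\to w$ of priority $p$.

For "if", suppose a cycle has an odd largest priority $p$. Along it, $x|_p$ never increases and decreases at least once, which is impossible.

For "only if", order the strongly connected components so that edges between them go downward, and use this order as the first coordinate. No edge of priority $2k-1$ lies inside a component. Within each component, delete the edges of priority $2k-2$ and recurse. The resulting $k$-tuples form a tree with at most $n$ leaves, which embeds by (T2).

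**An ordinary parity game.** Define a game $H$ whose rounds are as follows. At $v$, Player 1 picks an option $i$. Player 0 picks $\ell\in[0,k]$ and $w\in A_i$. Player 1 then makes one of two kinds of move:

- if $\ell<k$, a *free move* to any state of $C_i\cup\{w\}$, with priority $\max(p(v),2\ell)$;
- if $\ell>0$, a *granted move* to $w$, with priority $\max(p(v),2\ell-1)$.

Given a solution of (3), let Player 0 choose a minimizing $\ell$ and a state $w$ attaining $\mathrm{lo}_i$. From states not labelled $\top$, the play stays among such states, and she wins by the fact above.

Conversely, a positional winning strategy from (T1) induces a graph on her winning states in which all cycles are even. Label this graph by the fact, and label all other states $\top$. This solves (3). Hence the least solution is below $\top$ exactly where Player 0 wins $H$.

It remains to compare $H$ with the common model. For a play of the common model, let $\Gamma$ be the strongly connected graph of steps $(v,i,w)$ taken infinitely often. Let $P$ be the largest priority of a state of $\Gamma$.

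**Player 0 wins $H$.** Let her positional strategy choose $(\ell_i,w_i)$ at option $i$. In the common model, she cycles through $C_i\cup\{w_i\}$ if $\ell_i<k$, and plays $w_i$ if $\ell_i=k$. Every such step is possible under her strategy in $H$, so the play stays in her winning region of $H$.

No option of $\Gamma$ has $\ell_i=k$, since it would give a cycle of largest priority $2k-1$ under that strategy. Thus the play is fair.

Suppose that $P$ is odd. Mark a state of $\Gamma$ if it has an option in $\Gamma$ with $2\ell_i>P$, or if its priority is $P$. Player 1 can play in $H$ as follows.

- At a state with such an option, he takes the granted move. Its priority is odd and at least $P$.
- At any other marked state, he takes a step of $\Gamma$ as a free move. Its priority is $P$.
- From an unmarked state, he follows a shortest path in $\Gamma$ to a marked state by free moves. Their priorities are below $P$.

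He stays in $\Gamma$ and wins, a contradiction. So $P$ is even, and Player 0 wins the play.

**Player 1 wins $H$.** Fix his positional winning strategy. For an option $i$ and $w\in A_i$, let $\ell(i,w)\le k-1$ be the largest level at which he replies with a free move. It exists because level $0$ forces such a reply. Against this strategy, Player 0 can obtain either of the following:

- a move to some state $t(i,w)\in C_i\cup\{w\}$, with priority $\max(p(v),2\ell(i,w))$;
- a move to $w$, with priority $\max(p(v),2\ell(i,w)+1)$.

Let Player 1 pick the same options in the common model. By the second item, the play stays in his winning region of $H$. Suppose that it is fair and $P$ is even. Mark a state of $\Gamma$ if it has a step $(v,i,w)$ in $\Gamma$ with $2\ell(i,w)\ge P$, or if its priority is $P$.

At a state with such a step, Player 0 obtains in $H$ an even priority at least $P$ by moving to $t(i,w)$. This state lies in $\Gamma$ by fairness. At every other state, she can follow any step of $\Gamma$ by the second item. The priority is $P$ if the state is marked and is below $P$ otherwise. She can therefore visit marked states forever and win $H$, a contradiction.

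**The two applications.** In a cofair game, the constraints at $v\in V_1$ have the form $x_v\ge\psi(x_w)$ for $w\in E(v)$, with a single monotone $\psi$. They merge into $x_v\ge\psi(\max_{E(v)}x)$. This leaves $n$ constraints, and monotone updates are tightenings.

In the abstract game, Player 0 implements her strategy above through the auxiliary vertex for $C_i\cup\{w_i\}$. Player 1's strategy also transfers, because every fair play of the abstract game projects to a fair play of the common model. The winning states therefore coincide. ∎

## D Supplementary Material for Sec. 4

### Proof of Lemma 1

**Part (a).** Start from $x=0$. While some constraint $i$ is violated, increment $x_{v(i)}$.

Let $x^*$ be the current least solution. If $x\le x^*$ and constraint $i$ is violated, monotonicity gives $x_{v(i)}<x^*_{v(i)}$. So increments preserve $x\le x^*$. A tightening can only raise right-hand sides, and hence $x^*$. Whenever the loop stops, we therefore have $x=x^*$.

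Keep the violated constraints in a queue, and re-evaluate $\varphi_i$ when one of its arguments changes. Both arguments are nondecreasing, so this takes time $O(rL)$.

**Part (b).** Split the constraints into $\lceil r/n\rceil$ groups of at most $n$. It suffices to handle each group in time $O(n^2L/\sqrt G)$. One tracker maintains its minima.

For the maxima, store $y_i=\mathrm{hi}_i$ and put $q=\lceil\sqrt G\rceil$. Treat the initial elements of the sets $C_i$ as insertions. For each $j$, cut $\{i:j\in C_i\}$, in order of insertion, into *chunks* of size $\lceil n/q\rceil$. There are at most $q$ complete chunks and one incomplete chunk.

Run $q$ further trackers on the variables $y_i$. The $j$-th set of the $c$-th tracker is initially $[n]$ and is ignored. When the $c$-th chunk of $j$ becomes complete, we reduce this set to that chunk by deletions.

When $j$ is inserted into $C_i$, raise $y_i$ to $\max(y_i,x_j)$. When $x_j$ is incremented, scan its incomplete chunk, and each of its complete chunks whose tracked minimum is below $x_j$. Raise every scanned $y_i<x_j$ to $x_j$. All raises are passed to the $q$ trackers as unit increments. This restores $y_i=\mathrm{hi}_i$ for all $i$.

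Each scan of a complete chunk raises some $y_i$, so there are at most $nL$ such scans. The total time is
$$O\big(qn^2L/G+nL(q+n/q)+qn^2\big)=O(n^2L/\sqrt G).\qquad∎$$

## E Supplementary Material for Sec. 5

### Counting Uncovered Entries

The next lemma is the counting method of Chan and Williams (2016), in the form we need.

**Lemma 5.** *Let $g=2^{\lfloor\gamma\sqrt{\log n}\rfloor}$ for a sufficiently small constant $\gamma>0$, and put $s=g^2$ and $z=g^9$. Suppose we are given $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^z$ and a partition of $[n]$ into groups of size $s$. Then the numbers*
$$T[i,J]=|\{j\in J: a_i\wedge b_j=0\}|,$$
*for all $i$ and all groups $J$, can be computed deterministically in time $\tilde O(n^2/s)$.*

*Proof.* Take $\Sigma$ from (T3) with $\eta=1/(4s)$, so that $|\Sigma|=g^{O(1)}$. Put
$$Y[i,J]=\sum_{j\in J}\sum_{\sigma\in\Sigma}(-1)^{\langle\sigma,\,a_i\wedge b_j\rangle}.$$
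Then $Y[i,J]/|\Sigma|$ is within $1/4$ of $T[i,J]$. Also $|Y[i,J]|\le s|\Sigma|$. It thus suffices to compute $Y$ modulo $2^e$, where $e=O(\log g)$ is least with $2^e>2s|\Sigma|$.

For a bit vector $y$ and $K\subseteq[z]$, write $y^K=\prod_{t\in K}y(t)$. We have
$$(-1)^{\sum_t y(t)}=\prod_t(1-2y(t))=\sum_K(-2)^{|K|}y^K.$$
Consequently,

$$
Y[i,J]\equiv\sum_{|K|<e}a_i^K\cdot\Big((-2)^{|K|}\sum_{\sigma\in\Sigma}\sigma^K\sum_{j\in J}b_j^K\Big)\pmod{2^e}.
$$

The number $N$ of summands is at most $(z+1)^e=2^{O(\log^2 g)}$, which is at most $n^{0.05}$ for small $\gamma$. The right-hand side is therefore the product of an $n\times N$ matrix and an $N\times(n/s)$ matrix. Both can be built, with entries reduced modulo $2^e$, in time $nNg^{O(1)}=O(n^{1.1})$.

Split the first matrix into $s$ blocks of $n/s$ rows. Apply (T4) to each block, using a prime between $N2^e$ and $2N2^e$. This gives the exact integer product in time $s\cdot\tilde O((n/s)^2)$. ∎

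### Proof of Lemma 2

Put $s=g^2$, $P=n/g$ and $h=n/g^3$. Divide the key changes and queries into *phases* of $P$ operations. Divide each phase into $g^2$ *subphases* of $h$ operations.

**The library.** We keep a library of at most $g^9$ all-zero rectangles of $M$, initially empty. An entry is *covered* if it lies in one of them, and an $n\times n$ table records coverage. The library changes only between phases. Setting an entry of $M$ to zero preserves all these rectangles and needs no further work.

**Starting a phase.** Sort the columns by key and cut the sorted order into groups of $s$. Let $a_i$ and $b_j$ indicate which library rectangles contain row $i$ and column $j$. The entry $(i,j)$ is uncovered exactly when $a_i\wedge b_j=0$. Lemma 5 thus gives the number $T[i,J]$ of uncovered entries of every row in every group.

Give each row a pointer to the first group. Call a column *changed* once its key has been changed in this phase.

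**A query for row $i$.** Scan the changed columns and find the best one with $M_{ij}=1$, if any. During this scan, subtract their uncovered entries from a copy of row $i$ of $T$.

Then examine the groups in order, starting at the pointer. Pass a group whose corrected count is zero. Scan any other group, and stop there if it contains an unchanged column with $M_{ij}=1$. If it does not, pass it and call the scan *futile*. Advance the pointer over all passed groups.

All unchanged columns behind the pointer have $M_{ij}=0$, and this remains true for the rest of the phase. The unchanged columns are still sorted by key. The search therefore finds the best unchanged column if one exists, and we return the better of the candidates. Apart from futile scans, the query costs $O(P+n/s+s)=O(n/g)$.

**Ending a phase.** For each subphase $\tau$ and each $k\in[g^3]$, define a rectangle $R_{\tau,k}$.

- Its rows are those with a query in $\tau$ after which the pointer had passed at least $kh$ columns.
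- Its columns are those among the first $kh$ that were still unchanged at the end of $\tau$.

These $g^5$ rectangles are all-zero by the pointer invariant. Call the phase *expensive* if it had more than $3hP$ futile scans. In that case, construct these rectangles and add them to the library.

**Few phases are expensive.** For each futile scan, choose an uncovered entry $(i,j)$ of the scanned row and group whose column was unchanged at that time. One exists because the corrected count was positive. The chosen entries are distinct, since a row passes each group at most once per phase.

Consider a query in subphase $\tau$ after which the pointer has passed $p$ columns. Put $k=\lfloor p/h\rfloor$. An entry $(i,j)$ chosen for this query lies in $R_{\tau,k}$ unless the position of $j$ is in $(kh,p]$, or $j$ is changed during $\tau$. There are at most $2h$ such exceptions per query. If $k=0$, all its chosen entries are exceptions.

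An expensive phase thus covers more than $3hP-2hP=n^2/g^4$ new entries. Hence there are at most $g^4$ expensive phases, and the library never exceeds $g^9$ rectangles.

**Time.** Starting a phase costs $\tilde O(n^2/s)=\tilde O(Pn/g)$. Futile scans cost $O(hPs)=O(Pn/g)$ in a phase that is not expensive, and $O(n^2)$ in any phase. Adding a rectangle costs $O(n^2)$. The total, including a last incomplete phase, is $\tilde O(Qn/g+g^9n^2)$. ∎

### Proof of Lemma 3

Use Lemma 2 with $M_{ij}=[j\in A_i]$, and put $\lambda=\lceil\sqrt g\rceil$. Between operations, each row is in one of two states:

- it is *attached* to one column $j\in A_i$ with $x_j=\mathrm{lo}_i$;
- it is *listed*, and stores all such columns.

At most $\lambda$ rows are attached to any column. A column with exactly $\lambda$ attached rows is *full*. There are at most $n/\lambda$ full columns, and we keep them in a list. The key of column $j$ is $2x_j+[j\text{ is full}]$, and we update it whenever it changes.

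To *serve* row $i$, query it, obtain a column $j$, and set $\mathrm{lo}_i=x_j$. If $j$ is not full, attach $i$ to it. Otherwise every minimizer of row $i$ is full. We then scan the full columns to list the minimizers, keeping pointers in both directions between rows and columns.

Initially, serve every row. When $x_j$ is incremented, detach all rows from $j$ and remove $j$ from all row lists. When $j$ is deleted from $A_i$, set $M_{ij}=0$ and do the same for row $i$ alone. Then serve all rows that were detached or whose list became empty. Every other row keeps a minimizer, so its minimum is unchanged.

A list becomes empty only when $\mathrm{lo}_i$ strictly increases. Each row is therefore listed at most $L+1$ times, and all list operations cost $O(nL\cdot n/\lambda)$.

There are at most $\lambda nL+n^2$ detachments. Since $L\ge n$, there are $O(\lambda nL)$ queries and key changes. The total time is
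$$\tilde O(\lambda n^2L/g+n^2L/\lambda+g^9n^2)=\tilde O(n^2L/\sqrt g).\qquad∎$$

### Proof of Theorem 3

Apply Lemma 1(b), with the tracker of Lemma 3, to the systems of Thm. 1(a) and Thm. 2. They have $r=n$ and $L=\tilde O(n)$. The saving $2^{\Omega(\sqrt{\log n})}$ absorbs the polylogarithmic factors. ∎

### Proof of Theorem 4

**(ii)⇒(i).** We use the construction for decremental distances of Roditty and Zwick (2004) and Henzinger et al. (2015). Given $M$, create vertices $p_0,\dots,p_{n+1}$, $c_0,\dots,c_n$ and $r_1,\dots,r_n$, all owned by Player 0. No edge is fair. The edges are:

- a loop at $p_0$, and $p_t\to p_{t-1}$ for $t\ge1$;
- $c_j\to p_t$ for all $j,t\ge1$, and $c_0\to p_{n+1}$;
- $r_i\to c_0$, and $r_i\to c_j$ whenever $M_{ij}=1$.

Let $B$ contain every vertex except $p_0$. Then $\rho^*$ is the distance to $p_0$.

When the $t$-th vector $y$ arrives, delete $c_j\to p_t$ for each $j$ with $y_j=0$. Now $(My)_i=1$ exactly when $\rho^*(r_i)=t+2$. After reading these values, delete the remaining edges $c_j\to p_t$. The game has $O(n)$ vertices, so (i) follows.

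**(i)⇒(ii).** We build a Monte Carlo minimum tracker with saving $n^{\Omega(1)}$ and error probability at most $n^{-c}$, for any desired constant $c$. Lemma 1 and Thms. 1 and 2 then give (ii) and the parity claim.

*Parameters.* Decrease $\varepsilon$ so that $1/\varepsilon$ is an integer. In this proof, $g$ is the largest power of two not exceeding $n^{\varepsilon^2/110}$. Put

$$
b_1=g^{4/\varepsilon},\qquad b_2=(g^3b_1^2)^{1/\varepsilon},\qquad P=\frac n{g^2},\qquad h=\frac n{gb_1^2}.
$$

Then $g\le b_1\le b_2\le n^{1/10}$.

There are at most $2nL$ operations. Divide them into phases of $P$ operations and subphases of $h$ operations. An operation *touches* column $j$ if it increments $x_j$ or deletes $j$ from a set. Each operation touches one column.

*Tiles.* For each $b\in\{b_1,b_2\}$, cut the matrix $M_{ij}=[j\in A_i]$ into $b\times b$ tiles. On each tile, run $O(\log n)$ independent copies of the OMv algorithm and take majorities. Restart them after $b$ products, and after every deletion in the tile.

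One product tests whether a specified submatrix of a tile contains a one. A test costs $\tilde O(b^{2-\varepsilon})$ amortized time. The runs that end early cost $\tilde O(n^2b^3)$ in total.

*Certificates.* A *certificate* for row $i$ is a pair $(\Lambda,t)$ with $\Lambda\subseteq A_i$, $|\Lambda|=O(n/g)$ and $t\in[0,L]\cup\{\infty\}$, such that $x_j\ge t$ for all $j\in A_i\setminus\Lambda$. It remains a certificate under all operations, provided deleted elements are ignored. It is *live* if some $j\in A_i$ has $x_j\le t$. A live certificate gives

$$\mathrm{lo}_i=\min\Big(t,\ \min_{j\in\Lambda}x_j\Big),\tag{4}$$

where the minimum over the empty set is $\infty$.

Each row will always have a live *current* certificate. To maintain (4), scan $\Lambda$. If its minimum is below $t$, watch all its minimizers, and scan again when all have been incremented or deleted from $A_i$. Such a rescan happens only when $\mathrm{lo}_i$ increases. Hence the cost is $O(n/g)$ per new certificate and per increase of a minimum.

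*Selection.* The following procedure computes certificates for a set of rows. It takes a quota $K$, a tile size $b$ and a mode, either *shared* or *exclusive*.

Each row picks columns from its set, and is *finished* once it has $K$ picks. In shared mode, all columns are always available. In exclusive mode, a picked column becomes unavailable for the rest of the call.

Sort the columns by value into $g$ equal buckets $J_1,\dots,J_g$. For each bucket in order, go through all tiles. Test the submatrix formed by the unfinished rows and the available columns of the bucket. If it contains a one, scan the tile and greedily make every possible pick. Each scan makes at least one pick, so the time is

$$\tilde O\big(gn^2/b^{\varepsilon}+b^2\cdot\#\text{picks}\big).\tag{5}$$

Let $\Pi_i$ consist of the columns picked by row $i$ in shared mode, and of all picked columns in exclusive mode. If row $i$ is unfinished after bucket $J_k$, then $A_i\cap J_k\subseteq\Pi_i$. Hence a row that finishes in bucket $J_k$ has the certificate
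$$\Big(A_i\cap(\Pi_i\cup J_k),\ \max_{j\in J_k}x_j\Big),$$
and its $K$ picks have values at most this threshold. A row that never finishes has $A_i\subseteq\Pi_i$ and gets $(A_i,\infty)$.

In our calls $|\Pi_i|=O(n/g)$. Each certificate therefore has the required size and is built in time $O(n/g)$.

*The tracker.* Each row has a *base* certificate $(\Lambda_i,t_i)$, initially $(\emptyset,0)$. This is also its current certificate unless the row is *flagged*.

1. At the start of each subphase, consider each unflagged row with $t_i<\infty$. Estimate $d_i=|\{j\in A_i:x_j\le t_i\}|$ from $\Theta((n/h)\log n)$ fresh random columns, and flag the row if the estimate is at most $3h/2$. By Chernoff bounds, with high probability every such row with $d_i\le h$ is flagged and none with $d_i\ge2h$ is.

2. Split the newly flagged rows into as few batches of at most $h$ rows as possible. For each batch, compute current certificates by exclusive selection with $K=b_1^2$ and $b=b_2$. A batch picks at most $hK=n/g$ columns.

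3. Suppose a row finished in step 2 and all its $K$ picks have since been touched. Before reporting any minima, *rescue* it by scanning the whole row. Its current certificate becomes its $P+1$ smallest elements, with their largest value as threshold. If $|A_i|\le P$, use $(A_i,\infty)$.

4. At the end of the phase, run shared selection on all flagged rows with $K=2h$ and $b=b_1$. The results become their base certificates, and all flags are removed.

*Correctness.* Assume for now that all estimates and tests are correct. Certificates with threshold $\infty$ are always live. There are three other cases.

- An unflagged row has $d_i>h$ at the start of the subphase, and at most $h$ columns are touched during it.
- A certificate from step 2 is live while one of its picks is untouched.
- A certificate from step 3 survives the at most $P$ remaining operations of the phase.

Thus (4) holds whenever we report.

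*Counting flags and rescues.* A row has $d_i<2h$ when it is flagged, and this count cannot increase while $t_i$ is fixed. Step 4 gives it either the threshold $\infty$ or a threshold with at least $2h$ elements at or below it. Its base threshold therefore strictly increases. So there are at most $n(L+1)$ flags in total, and the number of batches is $O(nL/h)=O(Lgb_1^2)$.

The rows of one batch have disjoint picks. A phase touches at most $P$ columns, so at most $P/b_1^2=h/g$ rows of each batch are rescued. This gives $O(nL/g)$ rescues. They are detected with one counter per row, at constant cost per pick.

*Time.* There are $O(Lg^2)$ phases. Using (5) and $L\ge n$, the costs are as follows, up to polylogarithmic factors.

| Work | Total cost |
|---|---|
| Building and scanning certificates | $nL\cdot n/g$ |
| Rescues | $(nL/g)\cdot n$ |
| Tests in step 2 | $Lgb_1^2\cdot gn^2/b_2^\varepsilon=n^2L/g$ |
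| Picks in step 2 | $Lgb_1^2\cdot(n/g)\,b_2^2\le n^{1.4}L$ |
| Tests in step 4 | $Lg^2\cdot gn^2/b_1^\varepsilon=n^2L/g$ |
| Picks in step 4 | $nL\cdot hb_1^2=n^2L/g$ |
| Sampling | $nL\,(n/h)^2\le n^{1.6}L$ |
| OMv runs that end early | $n^2b_2^3\le n^{1.3}L$ |

The sum is $\tilde O(n^2L/g)$. We abort if this budget is exceeded.

*Error probability.* Consider the ideal execution in which all tile products are exact. Its estimates use fresh samples, so all succeed with high probability. Once the sampling coins and any coins of the adversary are fixed, its inputs to the OMv copies do not depend on the coins of those copies. By a union bound, all majorities are correct on these inputs with high probability. The real execution then equals the ideal one. This argument also covers operations chosen in response to earlier answers. ∎

## F Supplementary Material for Sec. 6

### Proof of Theorem 5

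Put $n=|S|$. We use the system of Thm. 1(b), with $L=2n+1$, or that of Thm. 2, with $L=\tilde O(n)$. The controller wins exactly at the states with value $\top$.

**Part (a).** Apart from the policy, this follows from Lemmas 1 and 3 with $r=n|\mathcal U|$.

**Part (b).** We use a sparse table (see Bender and Farach-Colton 2000). A *block* is a box of cells, at any position, whose side lengths are powers of two. There are $O(n\log^Dn)$ blocks, and every nonempty box is a union of at most $2^D$ blocks, which may overlap.

Store the minimum and maximum of $x$ on each block. For a block with more than one cell, compute them from its two halves along its first side of length greater than one. Each block is a half of at most $2D$ blocks, and each stored value changes at most $L$ times. Propagating all increments therefore costs $O(Ln\log^Dn)$.

For $\mathrm{lo}_{s,u}$, watch one covering block of $\overline F(s,u)$ that attains the minimum. When its value rises or the box changes, examine the covering blocks again. While the box and $\mathrm{lo}_{s,u}$ stay the same, this happens at most $2^D$ times.

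For $\mathrm{hi}_{s,u}$, give each block one waiting list per value. Register $(s,u)$ under the value $\mathrm{hi}_{s,u}+1$ at each covering block of $\underline F(s,u)$. Block maxima rise in unit steps, so $(s,u)$ is notified exactly when $\mathrm{hi}_{s,u}$ rises. Renew the registrations at that point, and whenever the box changes.

Each box changes at most $n$ times, because its size is strictly monotone. Each pair $(s,u)$ thus costs $O(L+n)$. Lemma 1(a) gives the total time $O(Ln(|\mathcal U|+\log^Dn))$.

**The policy.** Let the specification be Büchi, and suppose the winning region grows from $W^\circ$ to $W$. At initialization, take $W^\circ=\emptyset$. Call an input $u$ *safe* at $s$ if $\overline F(s,u)\subseteq W$.

Start from $X=W^\circ$. As long as possible, take a state $s\in W\setminus X$ with a safe input $u$ such that

$$s\in B,\qquad\text{or}\qquad\overline F(s,u)\subseteq X,\qquad\text{or}\qquad\underline F(s,u)\cap X\ne\emptyset.$$

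Set $\pi(s)=u$ and add $s$ to $X$. With counters and predecessor lists, this costs $O(n|\mathcal U|)$ per newly winning state. The total is $O(n^2|\mathcal U|)$, which is within both bounds.

We claim that the procedure exhausts $W$. Suppose instead that it stops with $Y=W\setminus X\neq\emptyset$. Take the least solution of (2) over $\mathbb N\cup\{\infty\}$, without the cap. By Lemma 4, it is $\infty$ on $W$ and at most $2n$ elsewhere. Lower it to $2n+2$ on $Y$, and consider $s\in Y$ and an input $u$.

- If $u$ is unsafe, then $\mathrm{lo}_{s,u}\le2n$.
- If $u$ is safe, then $s\notin B$, the set $\overline F(s,u)$ meets $Y$, and $\underline F(s,u)\subseteq Y$.

In both cases the right-hand side of (2) is at most $2n+2$. The constraints at all other states still hold. We have found a smaller solution, a contradiction.

Finally, order the winning states by the time at which their input was chosen. Under $\pi$, plays from $W$ stay in $W$. For every winning state outside $B$, either all possible successors are earlier, or some member of its under-approximation is earlier. Refinements preserve these properties.

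In a fair play, the earliest state visited infinitely often must therefore lie in $B$. Hence $\pi$ is winning after every refinement, and no input ever has to be revised. ∎
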